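# Grading Solomonoff Induction by Its Regret, or Which Axioms a Learning Rate Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting all computable sources requires a noncomputable set. We determine how the strength of this set depends on the regret that is tolerated. Call a computable unbounded function a *rate* if it starts at 0 and grows by 0 or 1 in each step. The rate theorem gives, for every rate $r$, a predictor with logarithmic regret at most $r(n)+O(1)$ on all computable measures whose guarantee cannot be improved by using it as an oracle. No predictor computed from it meets a computable bound $q(n)+O(1)$ on all these measures, even in expectation, unless $r\le q+O(1)$.

The reach theorem reads regret guarantees as set existence axioms. For rates with $\limsup r(n)/n<1$ it determines all implications between these axioms on $\omega$-models. Each axiom is assigned a growing function, its reach. A set of axioms implies another axiom exactly if a finite composition of their reaches eventually dominates its reach. Thus the hierarchy of provably total functions reappears below weak König's lemma as a hierarchy of learning rates.

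## 1 Introduction

A universal learning system is a predictor which does almost as well as the true source of its data, whichever computable source this is. Solomonoff's mixture [18] is the classical example, and diagonalization shows that no such system is computable. Zimmermann and Cremers [20] proposed to relate learnability to the set existence axioms of reverse mathematics. Their learning system succeeds on every sequence whose generation time has a bound that a background theory proves total.

That construction uses a theory only through its provably total functions, and it never learns all computable sequences. The sets which the axioms provide play no role in it. If we ask which sets must exist for *all* computable generators to be learned, three questions arise:

1. Does smaller regret need a stronger oracle, and how fine is this dependence?
2. Which regret guarantees follow from which, when they are taken as axioms?
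3. How are these axioms related to fast growing functions?

The rate theorem answers the first question for probabilistic generators, up to an additive constant. For every rate there is a predictor which attains it and from which no unbounded improvement to another computable bound can be computed, however slowly the improvement grows.

The reach theorem answers the second question on $\omega$-models, for deterministic and probabilistic generators and all rates with $\limsup r(n)/n<1$. An axiom can be applied repeatedly, and this does improve regret. We show that composing reach functions accounts for the whole gain. For example, the axiom of expected regret $0.99n$ implies the axiom of worst-case regret $\log\log\cdots\log n$, for every fixed number of logarithms, but not the axiom of regret $\log^* n$. The answer to the third question follows in Section 7.

The case of bounded regret is essentially known. A predictor with bounded loss on all computable sequences computes a sequence of sets which includes all computable sets. Jockusch [8] showed that the oracles able to do this are those which are high or of PA degree, that is, compute a completion of Peano arithmetic. The closest work to ours is that of Greenberg, Miller and Nies [4]. They prove that majorizing Solomonoff's semimeasure by a measure takes a PA degree, whereas a compression function for prefix complexity does not. Such a function suffices for every unbounded rate, but these results do not compare one unbounded rate with another.

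Our forcing builds on their idea of merging members of effectively closed classes, which is related to the method of Liu [15]. The new ingredient is a merge of $2^k$ measures whose cost matches a given rate up to a constant. Growth hierarchies for the opposite task, producing complex objects, appear in [1, 7, 9]. Other related work treats the arithmetical complexity of Solomonoff's prior [12], the reverse mathematics of Gold-style learning [6], and subrecursive hierarchies of computable predictors [13].

## 2 Generators and Learning Systems

Logarithms are binary. A *measure* is a function $h:\{0,1\}^*\to[0,\infty)$ with $h(x)=h(x0)+h(x1)$. Its mass is its value on the empty string. The uniform probability measure is $\lambda$, and $\delta_s$ is the point mass at the sequence $s$. A *deterministic generator* is a computable sequence. A *probabilistic generator* is a computable probability measure, or equivalently the law of a coin-tossing program which almost surely prints infinitely many bits.

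**Definition 1.** A *predictor* is a probability measure $\Lambda$ with positive rational values. Its *worst-case regret* and *expected regret* on a probability measure $\mu$ are
$$\mathrm{Reg}_n(\mu,\Lambda)=\max_{|x|=n}\log\frac{\mu(x)}{\Lambda(x)},\qquad D_n(\mu,\Lambda)=\sum_{|x|=n}\mu(x)\log\frac{\mu(x)}{\Lambda(x)}.$$
For $\mu=\delta_s$ both equal the *loss* $L_n(s,\Lambda)=-\log\Lambda(s_{1:n})$.

Clearly $D_n\le\mathrm{Reg}_n$. Constants $O(1)$ may depend on the generator but not on $n$. For predictors, learnability in the limit as defined in [20] amounts to bounded loss.

We use two standard facts, relative to any oracle $X$ [14]. First, every $X$-computable probability measure is bounded by a constant multiple of an $X$-computable predictor: mix it with $\lambda$ and round the conditional probabilities with summable relative errors. So computable mixtures may be treated as predictors. Second, Solomonoff's semimeasure $M^X$ is lower semicomputable in $X$, dominates every $X$-computable measure up to a constant factor, and is majorized by some probability measure.

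**Definition 2.** A *rate* is a computable unbounded function $r:\mathbf N\to\mathbf N$ with $r(0)=0$ and $r(n+1)-r(n)\in\{0,1\}$. Its *horizon* and *saving* are
$$H(k)=\max\{n: r(n)\le k\},\qquad f(k)=H(k)-k.$$
The rate is *proper* if $\limsup r(n)/n<1$.

So $H(k)$ is the time for which $k$ bits of regret have to last. We have $r(H(k))=k$, and both $n-r(n)$ and $f$ are nondecreasing. Every strictly increasing computable function is the horizon of a rate. A proper rate satisfies $H(k)\ge ak$ for some $a>1$ and all large $k$. Expressions such as $\log n$ are understood as rounded and adjusted at finitely many places.

## 3 Traces

Our lower bounds turn a predictor into short lists of candidates for the values of a partial function. Such lists are called traces (compare [19]). In this section $N$ and $\kappa\ge1$ are total computable functions, and $\psi$ is a partial computable function with $\psi(e)\in\{0,1\}^{N(e)}$.

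**Definition 3.** A *$\kappa$-trace* of $\psi$ is a sequence of sets $T_e\subseteq\{0,1\}^{N(e)}$ with $|T_e|<2^{\kappa(e)}$, such that $\psi(e)\in T_e$ whenever $\psi(e)$ is defined.

Finitely many exceptions can be repaired without changing the Turing degree of $(T_e)$.

**Lemma 1.** For every $N$ there is a $\psi$ which has no computable $\kappa$-trace for any $\kappa$ with $\kappa(e)\le N(e)$ for almost all $e$.

**Proof:** For $e=\langle i,j\rangle$ run the $i$th program on $e$. If it outputs a proper subset of $\{0,1\}^{N(e)}$, let $\psi(e)$ be the first string outside this subset. Then the $i$th program fails on $\langle i,j\rangle$ for all large $j$. □

We call this $\psi$ the *diagonal function* for $N$.

A set $A$ is *high* if $\emptyset''\le_T A'$. By Martin's theorem [16], this holds exactly if $A$ computes a function which eventually dominates all computable functions. The next argument is a standard use of this fact [8, 11].

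**Lemma 2.** Suppose that $A$ is not high and computes sets $T_e\subseteq\{0,1\}^{N(e)}$ with $|T_e|<2^{\kappa(e)}$. Suppose that every total computable $a$ with $a(e)\in\{0,1\}^{N(e)}$ satisfies $a(e)\in T_e$ for almost all $e$. Then $A$ computes a $\kappa$-trace of every $\psi$.

**Proof:** Assume that $\psi(e)$ is defined and outside $T_e$ for infinitely many $e$. Let $t(j)$ be the first $t$ such that, for some such $e\in[j,t]$, the computation of $\psi(e)$ halts within $t$ steps. Since $t\le_T A$, some nondecreasing computable $g$ has $g(j)\ge t(j)$ infinitely often.

Put $a(e)=\psi(e)$ if this value appears within $g(e)$ steps, and $a(e)=0^{N(e)}$ otherwise. Whenever $g(j)\ge t(j)$, there is an $e\ge j$ with $a(e)=\psi(e)\notin T_e$. This contradicts the hypothesis. □

For expected regret we need a random code, of the kind used in list recovery [5].

**Lemma 3.** Given $k\ge1$ and $w\ge0$, one can compute distributions $\mu_a$ on $\{0,1\}^{w+k}$, indexed by the strings $a$ of length $k+2^w$, with the following property. From a predictor $\Lambda$ and a number $b$ one can compute a set of fewer than $2^k$ strings which contains $a$ whenever some probability measure $\mu$ satisfies:

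- the bits $b+1,\dots,b+w+k$ have distribution $\mu_a$ under $\mu$, and
- $D_{b+w+k}(\mu,\Lambda)\le k-6$.

**Proof:** Put $K=2^k$ and $W=2^w$. Choose functions $F_a:\{0,1\}^w\to\{0,1\}^k$ independently and uniformly at random. Let $\mu_a$ be uniform on the $W$ strings $uF_a(u)$.

For a set $S$ of $K$ indices let $p_u$ be the empirical distribution of $(F_a(u))_{a\in S}$. There are at most $4^K$ possible values $p$ of $p_u$. Each has probability at most $2^{-K(k-\mathrm{Ent}(p))}$, where Ent denotes entropy [2, Section 11.1]. Hence
$$\frac1W\sum_u\mathrm{Ent}(p_u)>k-6\tag{1}$$
fails with probability at most $4^{KW}2^{-6KW}=2^{-4KW}$. The number of sets $S$ is $\binom{K2^W}{K}\le(4\cdot 2^W)^K\le2^{3KW}$. So some choice of the $F_a$ satisfies (1) for all $S$. Exponentiating (1) gives a comparison of rationals, so exhaustive search finds such a choice.

Let $\nu$ be the distribution of the indicated bits under $\Lambda$. Output all $a$ with relative entropy $D(\mu_a\|\nu)\le k-6$, which is decidable in the same way. By the data processing inequality this includes the required strings.

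If $S$ were a set of $K$ output strings and $\bar\mu$ the average of their distributions, then
$$k-6\ge\frac1K\sum_{a\in S}D(\mu_a\|\nu)\ge\frac1K\sum_{a\in S}D(\mu_a\|\bar\mu)=\frac1W\sum_u\mathrm{Ent}(p_u),$$
contrary to (1). □

## 4 Generic Learning Systems

We now build predictors which meet a given rate and are otherwise of little help in tracing.

**Lemma 4 (transfer).** Let $X$ be a set which is not high, and let $r$ be a rate with saving $f$. In each of the following two cases there is a predictor $\Lambda$ with the stated regret such that $X\oplus\Lambda$ is not high.

- *Probabilistic case:* $\mathrm{Reg}_n(\mu,\Lambda)\le r(n)+O(1)$ for all $X$-computable probability measures $\mu$. Put $\Delta(k)=2^{f(k)}$.
- *Deterministic case:* $L_n(s,\Lambda)\le r(n)+O(1)$ for all $X$-computable sequences $s$. Put $\Delta(k)=f(k)+1$.

Moreover, for all $N,\kappa,\psi$ as in Section 3, if $X\oplus\Lambda$ computes a $\kappa$-trace of $\psi$, then for some constant $C$ the set $X$ computes a $\kappa'$-trace of $\psi$, where
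$$\kappa'(e)=\kappa(e)+C\,\Delta(\kappa(e)+C).$$

The rest of this section proves the lemma.

### 4.1 Conditions and Moves

For an integer $B$, the measures $h\ge\lambda$ of mass at most $B$ form an effectively compact space. A *class* is an $X$-effectively closed subset of such a space, given by $B$ and an index. By effective compactness, emptiness of a class is an $X$-c.e. property of its index. Also, the image of an $X$-effectively compact set under a computable map is $X$-effectively closed, with an index that can be found effectively.

A *stem* of depth $\ell$ is the restriction of a predictor to the strings of length at most $\ell$. Put
$$\theta(n)=2^{-r(n)-3}.$$
Let $\sigma$ be a stem of depth $\ell$, and let $\tau$ be a stem or a probability measure extending it. We say that $\tau$ *covers $h$ above $\sigma$* if $\tau(x)>\theta(|x|)h(x)$ for all $x$ in the domain of $\tau$ with $|x|\ge\ell$. For a class $Q$, let $[\sigma,Q]$ be the set of stems extending $\sigma$ which cover some member of $Q$ above $\sigma$.

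**Definition 4.** A *condition* is a pair $(\sigma,Q)$ of a stem of some depth $\ell$ and a nonempty class, such that $\sigma(y)>3\theta(\ell)h(y)$ for all $h\in Q$ and all $y$ of length $\ell$.

In particular $\sigma\in[\sigma,Q]$. The first condition consists of the stem of depth 0 and the class $\{\lambda\}$.

For an $X$-c.e. set $E$ of stems, let $Q[E]$ consist of those $h\in Q$ which no extension of $\sigma$ belonging to $E$ covers above $\sigma$. Covering by a stem is an open property of $h$, so $Q[E]$ is a class. By definition $[\sigma,Q[E]]\cap E=\emptyset$.

We also fix the *target sets*. In the probabilistic case there is one, the set of probability measures $\mu\ge M^X$. In the deterministic case there is one for each partial $X$-computable $\{0,1\}$-valued function, namely the set of all $\delta_z$ where $z$ is a total extension of it. Target sets are nonempty and uniformly $X$-effectively closed.

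From a condition $(\sigma,Q)$ of depth $\ell$ we allow three moves.

1. *Shrink.* Pass to $(\sigma,Q[E])$, provided that $Q[E]\ne\emptyset$.
2. *Add.* For a target set $P$ and a rational $0<\eta\le1$, pass to $(\sigma,Q+\eta P)$, provided that this is a condition. By compactness it is one for all small $\eta$.
3. *Merge.* Choose $X$-c.e. sets $E_1,\dots,E_m$, a stem $\sigma'$ of depth $\ell'>\ell$ extending $\sigma$, and a rational $\eta>0$. Let $Q'$ consist of the sums $h_1+\dots+h_m$ with $h_i\in Q[E_i]$ and
$$\begin{aligned}\sigma'(x)&\ge\eta+\theta(|x|)h_i(x)&&(\ell\le|x|\le\ell',\ 1\le i\le m),\\ \sigma'(x)&\ge\eta+3\theta(\ell')\textstyle\sum_i h_i(x)&&(|x|=\ell').\end{aligned}\tag{2}$$
Pass to $(\sigma',Q')$, provided that $Q'\ne\emptyset$.

Each move leads to a condition and does not enlarge $[\sigma,Q]$. For a merge, (2) gives more: $[\sigma',Q']\subseteq[\sigma,Q[E_i]]$ for every $i$. Each move is described by finite data, and $X'$ can decide whether it is legal.

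A sequence of legal moves is a *run*. If a run contains infinitely many merges, the union of its stems is a predictor $\Lambda$. For each condition $(\sigma,Q)$ of the run, all restrictions of $\Lambda$ at least as deep as $\sigma$ lie in $[\sigma,Q]$.

In the deterministic case, every class which occurs in a run is contained in a set of the form
$$\{a\lambda+b_1\delta_{z_1}+\dots+b_d\delta_{z_d}: z_1,\dots,z_d\in\{0,1\}^{\mathbf N}\},\tag{3}$$
where $d,a,b_1,\dots,b_d$ depend only on the class. This follows by induction on the moves.

### 4.2 Merging Measures

The *colour* of $h$ at level $n$ is the vector $(\lceil2^nh(y)\rceil)_{|y|=n}$. Since all our measures majorize $\lambda$, two measures of equal colour differ by at most a factor 2 on strings of length $n$, and hence on shorter strings.

If the mass is at most $B$, the entries of a colour sum to at most $(B+1)2^n$. So a class has at most $2^{(B+2)2^n}$ colours at level $n$. A class contained in (3) has at most $2^{dn}$.

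**Lemma 5.** Let $(\sigma,Q)$ be a condition of depth $\ell$, and put $t=r(\ell)$.

(a) If $Q[E]=\emptyset$, some merge leads to a stem which extends a member of $E$.

(b) If $h_i\in Q[E_i]$ for $1\le i\le2^k$, and all $h_i$ have the same colour at level $n_0=f(t+k)+t$, then some merge uses the sets $E_1,\dots,E_{2^k}$.

**Proof:** We first give a criterion for a merge. Suppose that a probability measure $\nu$ extends a stem $\tau\supseteq\sigma$ and covers each of $h_1,\dots,h_m$ above $\sigma$. Suppose also that $\nu(x)\ge c\sum_ih_i(x)$ for some $c>0$ and all long $x$.

As $r$ is unbounded, we can choose $\ell'$ beyond the depth of $\tau$ so large that $\nu(x)>3\theta(\ell')\sum_ih_i(x)$ for $|x|=\ell'$. Only finitely many strict inequalities are involved up to depth $\ell'$. So a stem $\sigma'\supseteq\tau$ close to $\nu$ satisfies (2) for some $\eta>0$.

(a) Take $h\in Q$, and take $\tau\in E$ covering it above $\sigma$. Let $j$ be the depth of $\tau$. Continue $\tau$ with the conditional probabilities of $h$. The resulting measure satisfies $\nu(x)>\theta(j)h(x)$ for $|x|\ge j$. The criterion applies with $m=1$ and $E_1=\emptyset$.

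(b) We have $n_0+k=H(t+k)$, so $r(n_0+k)=t+k$. Because $r$ grows by at most 1 per step,
$$n_0\ge\ell\qquad\text{and}\qquad r(n_0+j)\ge t+j\quad(0\le j\le k).$$
Let $\bar h$ be the average of the $h_i$. Let $u$ agree with $\bar h$ up to level $n_0$ and split evenly afterwards. Put $g=2u+\bar h$. By equality of colours, $h_i(x)\le2\bar h(x)$ for $|x|\le n_0$. Therefore:

- for $|x|\le n_0$ we have $g(x)=3\bar h(x)\ge h_i(x)$;
- for $|x|=n_0+j$ with $j\le k$ we have $g(x)\ge2^{1-j}\bar h(x_{1:n_0})\ge2^{-j}h_i(x)$;
- for $|x|\ge n_0+k$ we have $g(x)\ge\bar h(x)\ge2^{-k}h_i(x)$.

In all three ranges, $\theta(\ell)g(x)\ge\theta(|x|)h_i(x)$ whenever $|x|\ge\ell$.

For $|y|=\ell$, averaging the inequalities of Definition 4 gives $\sigma(y)>3\theta(\ell)\bar h(y)=\theta(\ell)g(y)$. Continue $\sigma$ with the conditional probabilities of $g$. The result satisfies $\nu(x)>\theta(\ell)g(x)$ for $|x|\ge\ell$. So it covers every $h_i$ and is at least $\theta(\ell)2^{-k}\sum_ih_i$ on these strings. The criterion applies with $\tau=\sigma$. □

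Part (a), with $E=\{\sigma\}$, shows that a merge is always available.

### 4.3 The Run

We meet countably many tasks in turn, each by finitely many moves, and insert a merge after each task. The current condition is always denoted by $(\sigma,Q)$. A computation with oracle $X\oplus\tau$ is said to halt only if it halts without leaving the domain of the stem $\tau$.

*Learning.* For each target set $P$ we perform an add move. Afterwards, every sufficiently deep restriction of $\Lambda$ covers $\eta\mu$ for some $\mu\in P$. In the probabilistic case this gives $\Lambda(x)>\eta\,\theta(|x|)M^X(x)$ for all long $x$. In the deterministic case, each $X$-computable $s$ has the target set $\{\delta_s\}$, so $\Lambda(s_{1:n})>\eta\,\theta(n)$ for large $n$. These are the required regret bounds.

*Deciding the jump.* Let $J_e$ be the set of stems $\tau$ such that the $e$th machine halts on $e$ with oracle $X\oplus\tau$. We shrink by $J_e$ if this is legal, and otherwise enter $J_e$ by Lemma 5(a). This task is repeated infinitely often for every $e$.

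A finite run *decides* $e$ positively if its last stem is in $J_e$, and negatively if it contains a shrink by $J_e$. Such a decision is correct about $(X\oplus\Lambda)'$ for every continuation of the run.

*Avoiding highness.* Fix a functional $\Psi$. Let $V$ be the set of pairs $(n,v)$ for which some finite run from the current condition decides an initial segment $\rho$ of the jump with $\Psi^\rho(n)=v$. This set is $X'$-c.e.

If $V$ contains a pair with $v\ne\emptyset''(n)$, we follow the corresponding run. Otherwise some $n$ occurs in no pair, because $\emptyset''\not\le_TX'$. Then $\Psi^{(X\oplus\Lambda)'}(n)$ diverges, since otherwise our own later moves would put a pair $(n,v)$ into $V$. In both cases $\Psi$ does not compute $\emptyset''$ from $(X\oplus\Lambda)'$.

*Transferring traces.* Fix $N,\kappa,\psi$ and a functional $\Gamma$. Let $E_{e,a}$ be the set of stems $\tau$ such that $\Gamma^{X\oplus\tau}(e)$ halts with a finite set not containing $a$. Put
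$$Z_e=\{a\in\{0,1\}^{N(e)}:Q[E_{e,a}]\ne\emptyset\}.$$
The complements of these sets are uniformly $X$-c.e.

Let $t=r(\ell)$, where $\ell$ is the current depth. Let $2^{c(e)}$ be the bound from Section 4.2 on the number of colours of $Q$ at level $f(t+\kappa(e))+t$. Then $c$ is computable, and $c(e)\le C\Delta(\kappa(e)+C)$ for a constant $C$ which depends only on the condition. There are three possibilities.

1. For some $e$, the value $\psi(e)$ is defined and outside $Z_e$. We enter $E_{e,\psi(e)}$ by Lemma 5(a). Then $\Gamma^{X\oplus\Lambda}(e)$ omits $\psi(e)$.
2. For some $e$ we have $|Z_e|\ge2^{\kappa(e)+c(e)}$. Choose a member of $Q[E_{e,a}]$ for each $a\in Z_e$. Some $2^{\kappa(e)}$ of these choices have equal colour. We merge by Lemma 5(b), after which $\Lambda$ avoids all the corresponding sets $E_{e,a}$. So if $\Gamma^{X\oplus\Lambda}(e)$ halts with a finite set, this set has at least $2^{\kappa(e)}$ elements.
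3. Neither of these holds. Given $e$, the oracle $X$ enumerates the complement of $Z_e$ until fewer than $2^{\kappa(e)+c(e)}$ strings remain. These strings include $\psi(e)$ if it is defined. Hence $X$ computes a $\kappa'$-trace.

In the first two cases $\Gamma^{X\oplus\Lambda}$ is not a $\kappa$-trace of $\psi$. In the third case the conclusion of the lemma holds. This completes the proof of Lemma 4. □

## 5 Rate Theorem

The transfer lemma says that a generic predictor shortens the description of $\psi(e)$ by at most a constant multiple of $2^{f(k+C)}$ bits, where $k=\kappa(e)$. Lemma 3 says that a predictor with a saving of about $w$ bits shortens it by $2^w$ bits. Comparing the two exponents gives our first main result.

**Rate Theorem:** For every rate $r$ there is a predictor $\Lambda$ with the following properties.

(i) $\mathrm{Reg}_n(\mu,\Lambda)\le r(n)+O(1)$ for every computable probability measure $\mu$.

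(ii) Let $q:\mathbf N\to\mathbf N$ be computable. If some predictor $\Lambda'\le_T\Lambda$ has $D_n(\mu,\Lambda')\le q(n)+O(1)$ for every computable probability measure $\mu$, then $r\le q+O(1)$.

**Proof:** Take $\Lambda$ from the probabilistic case of Lemma 4 with $X=\emptyset$. This gives (i). For (ii), assume that $\Lambda'$ is as stated and that $r-q$ is unbounded above. We first extract a trace from $\Lambda'$, and then show that it transfers to a computable trace which is too small.

Put $n_{-1}=0$ and search for numbers $n_e$ with $r(n_e)\ge q(n_e)+n_{e-1}+2e+1$. They increase strictly. Define
$$\kappa(e)=q(n_e)+e+1,\qquad w_e=n_e-n_{e-1}-\kappa(e),\qquad N(e)=\kappa(e)+2^{w_e}.$$
Then
$$r(n_e)\ge\kappa(e)+e\qquad\text{and}\qquad w_e\ge n_e-r(n_e)+e.\tag{4}$$
Let $T_e$ be the set computed from $\Lambda'$ in Lemma 3, with $k=\kappa(e)$, $w=w_e$ and $b=n_{e-1}$.

Let $a$ be total and computable with $a(e)\in\{0,1\}^{N(e)}$. Consider the computable measure $\mu$ under which the blocks of bits $n_{e-1}+1,\dots,n_e$ are independent with distributions $\mu_{a(e)}$. For large $e$,
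$$D_{n_e}(\mu,\Lambda')\le q(n_e)+O(1)\le\kappa(e)-6,$$
so $a(e)\in T_e$. As $\Lambda$ is not high, Lemma 2 shows that it computes a $\kappa$-trace of the diagonal function $\psi$ for $N$.

By Lemma 4, $\psi$ has a computable $\kappa'$-trace with $\kappa'(e)=\kappa(e)+C2^{f(\kappa(e)+C)}$. For $e>C$, the first inequality in (4) gives $H(\kappa(e)+C)<n_e$. Since $n-r(n)$ is nondecreasing, the second gives
$$f(\kappa(e)+C)\le n_e-r(n_e)\le w_e-e.$$
Hence $\kappa'(e)\le\kappa(e)+C2^{-e}2^{w_e}\le N(e)$ for all $e>C$. This contradicts Lemma 1. □

Consequently, for rates $r$ and $q$, every oracle which attains regret $r+O(1)$ on all computable measures also attains regret $q+O(1)$ if and only if $r\le q+O(1)$. This holds for worst-case and for expected regret. For example, the three rates
$$\log n,\qquad \log n+\log^*n,\qquad 1.001\log n$$
define three different classes of oracles. Two rates whose difference is unbounded in both directions define incomparable classes.

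## 6 Regret and Reverse Mathematics

An $\omega$-model of $RCA_0$ is given by a *Turing ideal*, that is, a nonempty collection of sets closed under join and under Turing reducibility [17]. Within such a model a predictor can itself serve as an oracle for generators, and a second predictor can learn these. We now determine what this adds.

**Definition 5.** For a proper rate $r$, each of the following *learning axioms* says that for every set $X$ there is a predictor $\Lambda$ with the listed property.

- $\mathrm{Det}(r)$: $L_n(s,\Lambda)\le r(n)+O(1)$ for all $X$-computable sequences $s$.
- $\mathrm{Exp}(r)$: $D_n(\mu,\Lambda)\le r(n)+O(1)$ for all $X$-computable probability measures $\mu$.
- $\mathrm{Sto}(r)$: $\mathrm{Reg}_n(\mu,\Lambda)\le r(n)+O(1)$ for all $X$-computable probability measures $\mu$.

The *reach* of $\mathrm{Det}(r)$ is the horizon $H$ of $r$. The reach of $\mathrm{Exp}(r)$ and of $\mathrm{Sto}(r)$ is $2^H$.

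To compare the axioms we reduce them to a common form. Fix a Turing ideal $\mathcal I$. Let $\mathcal R$ be the set of computable nondecreasing unbounded functions $F$ with the following property. For every $X\in\mathcal I$, the ideal contains a sequence of *lists* $T_k\subseteq\{0,1\}^{F(k)}$ with $|T_k|\le2^k$, such that every $X$-computable $s$ has $s_{1:F(k)}\in T_k$ for almost all $k$.

Truncating the lists shows that $\mathcal R$ is closed downwards under eventual domination. Lists also yield a predictor. Choose $k$ with probability $1/((k+1)(k+2))$, print a uniformly chosen member of $T_k$ if there is one, and continue with fair coins. The resulting $\Lambda\in\mathcal I$ satisfies
$$L_{F(k)}(s,\Lambda)\le k+2\log(k+2)+O(1)\tag{5}$$
for every $X$-computable $s$.

**Lemma 6.** If $\mathcal R$ contains a function which is eventually at least $ak$ for some $a>1$, then it contains all linear functions $Ck$ with integer $C\ge1$ and is closed under composition.

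**Proof:** We first show that for $F,G\in\mathcal R$ and rational $0<\gamma<1$,
$$k\mapsto F(\lfloor\gamma\,G(k-2)\rfloor)\quad\text{belongs to }\mathcal R.\tag{6}$$
The values at $k<2$ are irrelevant. The idea is to compress a sequence with one predictor and then to list the compressed sequence.

Given $X$, take $\Lambda$ satisfying (5) for $F$. As in arithmetic coding, assign to the strings $x$ nested closed intervals $I_x\subseteq[0,1]$ of length $\Lambda(x)$, with disjoint interiors on each level. Let $s$ be $X$-computable. The intersection of the intervals $I_{s_{1:n}}$ is a single $(X\oplus\Lambda)$-computable point or contains a rational. So it contains a point with an $(X\oplus\Lambda)$-computable binary expansion $z$.

Take lists $T'_k$ for $G$ and the oracle $X\oplus\Lambda$. Put $m=G(k-2)$ and $n=F(\lfloor\gamma m\rfloor)$. Each member of $T'_{k-2}$ names a closed dyadic interval of length $2^{-m}$. This interval meets at most three intervals $I_x$ with $|x|=n$ and $\Lambda(x)\ge2^{-m}$. List all these $x$, at most $3\cdot2^{k-2}\le 2^k$ in total. For large $k$ we have $z_{1:m}\in T'_{k-2}$, and (5) gives $\Lambda(s_{1:n})\ge2^{-m}$. Then $s_{1:n}$ is listed, which proves (6).

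By (6), if $\mathcal R$ contains a linear function of slope $a>1$ (rounded down), then it contains those of every rational slope in $(1,a^2)$. So it contains all linear functions. Applying (6) with a linear inner function, and then with a linear outer function, shows that $G\in\mathcal R$ implies $2G(2k)\in\mathcal R$. Finally, (6) for $F$, $2G(2k)$ and $\gamma=1/2$ gives the function $F(G(2k-4))$, which eventually dominates $F\circ G$. □

**Lemma 7.** The ideal $\mathcal I$ satisfies a learning axiom if and only if the reach of this axiom belongs to $\mathcal R$.

**Proof:** We treat deterministic generators first, and then the two directions for probabilistic generators.

*Deterministic generators.* Assume $\mathrm{Det}(r)$ and fix a rational $0<\gamma<1$. List the strings of length $H(\lfloor\gamma k\rfloor)$ which have probability at least $2^{-k}$ under the given predictor. These lists show that $H(\lfloor\gamma k\rfloor)\in\mathcal R$. Since $r$ is proper, Lemma 6 applies if $\gamma$ is close to 1. Composing with a linear function gives $H\in\mathcal R$.

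Conversely, $H\in\mathcal R$ implies $H(2k+1)\in\mathcal R$ by Lemma 6. If $r(n)=m$, then (5) with $k=\lfloor m/2\rfloor$ bounds the loss at time $n$ by $m/2+O(\log(m+2))\le m+O(1)$.

*From $\mathrm{Exp}(r)$ to $2^H\in\mathcal R$.* Choose a rational $\alpha<1$ with $r(n)\le\alpha n$ for large $n$. Put $\beta=(1-\alpha)/3$ and take an integer $b\ge1/\beta$. Define
$$k_i=r(b^i)+\left\lceil\sqrt{r(b^i)}\right\rceil,\qquad w_i=b^i-b^{i-1}-k_i.$$
For large $i$ we have $k_i\ge1$ and $w_i\ge\beta b^i$.

Given an $X$-computable $s$, define an $X$-computable measure $\mu$ with independent blocks. For all these $i$, the bits $b^{i-1}+1,\dots,b^i$ have the distribution $\mu_a$ of Lemma 3, where $a$ is the prefix of $s$ of length $k_i+2^{w_i}$. Earlier bits are fair coins. The predictor for $X$ has $D_{b^i}(\mu,\Lambda)\le k_i-6$ for almost all $i$. So Lemma 3 gives lists of fewer than $2^{k_i}$ strings, not depending on $s$, which eventually contain these prefixes.

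For large $k$, use the largest $i$ with $b^i\le H(\lfloor k/2\rfloor)$. Then $k_i\le k$ and $w_i\ge cH(\lfloor k/2\rfloor)$, where $c=\beta/b$. Hence
$$F(k)=2^{\lfloor cH(\lfloor k/2\rfloor)\rfloor}$$
belongs to $\mathcal R$. This function dominates all polynomials, and $2^{H(k)}\le(2F(2k))^{\lceil1/c\rceil}$. By Lemma 6, $2^H\in\mathcal R$.

*From $2^H\in\mathcal R$ to $\mathrm{Sto}(r)$.* Let $\mu$ be an $X$-computable probability measure. For each $m$ and each $x$ of length $H(m)$, compute an integer between $2^{H(m)}\mu(x)$ and $2^{H(m)}\mu(x)+2$. Form a table in which $x$ occurs this many times, and pad it to $2^{H(m)+2}$ entries of length $H(m)$.

Let $s$ be the concatenation of these tables. It is $X$-computable, and table $m$ ends at position
$$P(m)=\sum_{j\le m}H(j)2^{H(j)+2}\le2^{3H(m)+2}.$$
By Lemma 6, $P(2k+1)\in\mathcal R$. So (5) gives a predictor $\Lambda$, not depending on $\mu$, with $L_{P(m)}(s,\Lambda)\le m/2+O(\log(m+2))$.

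Define $\nu_m$ as follows. Draw $P(m)$ bits from $\Lambda$, print a uniformly chosen entry of the $m$th table in them, and continue with fair coins. For $|x|\le H(m)$,
$$\nu_m(x)\ge\tfrac14\Lambda(s_{1:P(m)})\,\mu(x).$$
Mix the $\nu_m$ with weights $1/((m+1)(m+2))$. At a time $n$ with $r(n)=m$, the mixture has worst-case regret at most $m/2+O(\log(m+2))\le r(n)+O(1)$.

Since $\mathrm{Sto}(r)$ implies $\mathrm{Exp}(r)$, the proof is complete. □

Lemmas 6 and 7 show that reaches can be composed. Our second main result says that nothing else is possible.

**Reach Theorem:** Let $\mathcal A$ be any nonempty set of learning axioms, all with proper rates. Let $\overline{\mathcal A}$ be the set of learning axioms whose reach is eventually dominated by a finite composition of reaches of members of $\mathcal A$.

(i) Every $\omega$-model of $RCA_0+\mathcal A$ satisfies $\overline{\mathcal A}$.

(ii) Some $\omega$-model of $RCA_0+\mathcal A$ satisfies no learning axiom outside $\overline{\mathcal A}$, and contains no high set and no set of PA degree.

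**Proof:** Part (i) follows from Lemmas 6 and 7. For (ii) we build a model by iterating the transfer lemma, bound its ability to trace, and then apply this bound twice.

List $\mathcal A$ as $A_0,A_1,\dots$, with every member occurring infinitely often. Let $R_i$ be the reach of $A_i$. Put $X_0=\emptyset$ and $X_{i+1}=X_i\oplus\Lambda_i$, where $\Lambda_i$ is given by Lemma 4 for $X_i$ and the rate of $A_i$. We use the deterministic case for Det axioms and the probabilistic case otherwise. Let $\mathcal I$ consist of the sets computable from some $X_i$. This ideal satisfies $\mathcal A$ and contains no high set.

Fix $j\ge1$ and put
$$G(k)=2k+2+R_0(k)+\dots+R_{j-1}(k).$$
Every reach is nondecreasing, is at least $k$, and is eventually at least $ak$ for some $a>1$. Hence each iterate $G^m$ is eventually dominated by a finite composition of $R_0,\dots,R_{j-1}$.

For $i<j$, the bound in the $i$th application of Lemma 4 satisfies
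$$k+C\Delta(k+C)\le(C+1)\,G(k+C)\le G^{2C+1}(k).$$
Descending from $X_j$ to $X_0$ therefore gives:

(7) If $X_j$ computes a $\kappa$-trace of $\psi$, then $\psi$ has a computable $(G^m\circ\kappa)$-trace for some $m$.

A set of PA degree computes a total extension of any $\psi$ with values in $\{0,1\}^{N(e)}$, and so a $1$-trace. For the diagonal function with $N(e)=e$, statement (7) would give a computable trace with a constant bound. This contradicts Lemma 1, so no $X_j$ has PA degree.

Now suppose that $\mathcal I$ satisfies a learning axiom outside $\overline{\mathcal A}$, with reach $R$. By Lemma 7, some $X_j$ with $j\ge1$ computes lists $T_k\subseteq\{0,1\}^{R(k)}$ which serve all computable sequences. Define $G$ for this $j$. No iterate of $G$ eventually dominates $R$, and for fixed $e$ and $c$ we have $G^e(k+1)+c\le G^{e+2}(k)$ for large $k$. So we can search for $k_0<k_1<\cdots$ such that
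$$\kappa(e)=k_e+1,\qquad N(e)=G^e(\kappa(e))$$
satisfy $N(0)+\dots+N(e)\le R(k_e)$.

Divide sequences into consecutive blocks of lengths $N(0),N(1),\dots$. Let $T'_e$ consist of the blocks with index $e$ in the members of $T_{k_e}$. Then $|T'_e|<2^{\kappa(e)}$. If $a$ is total and computable with $a(e)\in\{0,1\}^{N(e)}$, the concatenation $a(0)a(1)\cdots$ is computable. Hence $a(e)\in T'_e$ for almost all $e$.

By Lemma 2, $X_j$ computes a $\kappa$-trace of the diagonal function for $N$. By (7) this function has a computable $(G^m\circ\kappa)$-trace. But $G^m(\kappa(e))\le N(e)$ for $e\ge m$, contrary to Lemma 1. □

For example, the axioms
$$\mathrm{Det}(n/2),\quad\mathrm{Det}(n/\log n),\quad\mathrm{Det}(\sqrt n),\quad\mathrm{Det}(\log n),\quad\mathrm{Det}(\log^*n)$$
increase strictly in strength. Their reaches grow like $2k$, $k\log k$, $k^2$, $2^k$ and a tower of height $k$.

The reach of $\mathrm{Exp}(0.99n)$ is exponential. Its iterates dominate every tower of fixed height, but not the tower of height $k$. So on $\omega$-models this axiom implies $\mathrm{Sto}(\log\cdots\log n)$ for any fixed number of logarithms, and it does not imply even $\mathrm{Det}(\log^*n)$.

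## 7 Fast Growing Horizons

Let $\Sigma$ be a sound axiom system extending $RCA_0$. Let $U(\Sigma)$ be the set of all axioms $\mathrm{Sto}(r)$ with proper $r$ whose horizon is provably total in $\Sigma$.

**Corollary.** For two such systems, $U(\Sigma)$ implies $U(\Sigma')$ on $\omega$-models if and only if every provably total function of $\Sigma'$ is eventually dominated by a provably total function of $\Sigma$. All learning axioms hold in every $\omega$-model of $WKL_0$, but together they do not imply $WKL_0$.

**Proof:** The provably total functions are closed under composition and exponentiation. If $\varphi$ is provably total, so is $2k+\max_{i\le k}\varphi(i)$, which majorizes $\varphi$ and is the horizon of a proper rate. The first assertion now follows from the reach theorem.

An $\omega$-model of $WKL_0$ contains, for each of its sets $X$, a set of PA degree relative to $X$. Such a set computes a measure majorizing $M^X$ (see [3] and [4, Proposition 1.3]), and hence a predictor with bounded regret on all $X$-computable measures. For the last assertion apply part (ii) of the reach theorem to the set of all learning axioms. □

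Zimmermann and Cremers illustrate their theorem with the Ackermann and Goodstein functions, and both occur here too. Regret with a horizon of Ackermann growth is provided by $U(ACA_0)$ and does not follow from $U(RCA_0)$. Regret with a horizon that majorizes the Goodstein function does not follow from $U(ACA_0)$, because no provably total function of Peano arithmetic dominates that function [10].

The role of weak König's lemma is different, however. For a learner driven by totality proofs it adds nothing to $RCA_0$ [20]. For the existence of universal predictors, it lies strictly above the entire hierarchy on $\omega$-models.

## 8 Conclusion

The incomputability of Solomonoff induction comes in degrees, and regret measures them. For probabilistic generators and a single oracle, rates are distinguished up to an additive constant. For set existence axioms with proper rates, the invariant on $\omega$-models is the reach up to finite composition. Fast growing functions, which bound the running time of generators in [20], here determine how long a given amount of regret can be made to last.

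The separations in the reach theorem are also non-implications over $RCA_0$. We have proved the positive implications only for $\omega$-models and have not analyzed how much induction they use. We have also left open the classification of axioms with $\limsup r(n)/n=1$, and a classification of single oracles for deterministic generators that is exact up to additive constants.

## References

1. K. Ambos-Spies, B. Kjos-Hanssen, S. Lempp, and T. A. Slaman. Comparing DNR and WWKL. *Journal of Symbolic Logic*, 69(4):1089–1104, 2004.
2. T. M. Cover and J. A. Thomas. *Elements of Information Theory (2. ed.).* Wiley, 2006.
3. J. N. Y. Franklin, F. Stephan, and L. Yu. Relativizations of randomness and genericity notions. *Bulletin of the London Mathematical Society*, 43(4):721–733, 2011.
4. N. Greenberg, J. S. Miller, and A. Nies. Highness properties close to PA completeness. *Israel Journal of Mathematics*, 244, 2021. arXiv:1912.03016.
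5. V. Guruswami and P. Indyk. Expander-based constructions of efficiently decodable codes. In *Proc. 42nd Symposium on Foundations of Computer Science*, pages 658–667, 2001.
6. R. Hölzl, S. Jain, and F. Stephan. Inductive inference and reverse mathematics. *Annals of Pure and Applied Logic*, 167(12):1242–1266, 2016.
7. W. M. P. Hudelson. Mass problems and initial segment complexity. *Journal of Symbolic Logic*, 79(1):20–44, 2014.
8. C. G. Jockusch, Jr. Degrees in which the recursive sets are uniformly recursive. *Canadian Journal of Mathematics*, 24:1092–1099, 1972.
9. M. Khan and J. S. Miller. Forcing with bushy trees. *Bulletin of Symbolic Logic*, 23(2):160–180, 2017.
10. L. Kirby and J. Paris. Accessible independence results for Peano arithmetic. *Bulletin of the London Mathematical Society*, 14(4):285–293, 1982.
11. B. Kjos-Hanssen, W. Merkle, and F. Stephan. Kolmogorov complexity and the recursion theorem. *Transactions of the American Mathematical Society*, 363(10):5465–5480, 2011.
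12. J. Leike and M. Hutter. On the computability of Solomonoff induction and knowledge-seeking. In *Algorithmic Learning Theory (ALT 2015)*. arXiv:1507.04124.
13. A. Leshem. Universal individual-sequence prediction with a primitive-recursive superpredictor. arXiv:2607.25712, 2026.
14. M. Li and P. M. B. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications (3. ed.).* Springer, 2008.
15. L. Liu. Cone avoiding closed sets. *Transactions of the American Mathematical Society*, 367(3):1609–1630, 2015.
16. D. A. Martin. Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 12:295–310, 1966.
17. S. G. Simpson. *Subsystems of Second Order Arithmetic (2. ed.).* Cambridge University Press, 2009.
18. R. J. Solomonoff. A formal theory of inductive inference, parts I and II. *Information and Control*, 7:1–22 and 224–254, 1964.
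19. S. A. Terwijn and D. Zambella. Computational randomness and lowness. *Journal of Symbolic Logic*, 66(3):1199–1205, 2001.
20. J. Zimmermann and A. B. Cremers. Making Solomonoff induction effective or you can learn what you can bound. In *How the World Computes (CiE 2012)*, volume 7318 of *Lecture Notes in Computer Science*. Springer, 2012.
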